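# How many observations does a measurable version of Kraft's theorem need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klein and Köstenberger extended Kraft's characterization of testable hypotheses to non-dominated models by enlarging the σ-algebra. We determine what it costs to do without this enlargement. Consider a standard Borel model with uncountably many atomless laws whose parameter has an almost surely exact Borel estimator. Let the two hypotheses be analytic sets of laws, each law being absolutely continuous with respect to a mixture of at most $k$ members of the model. Assume that their convex hulls are at total variation distance at least $1-r$, where $r<1$. On the enlarged σ-algebra, one observation gives a strictly unbiased test. We prove that every such pair has a strictly unbiased *Borel* test based on $n$ independent observations if and only if $n>kr$. The lower bound holds in ZFC and also excludes universally measurable tests. Without a bound on $k$, the distance can be arbitrarily close to one while no sample size suffices. For analytic hypotheses consisting of discrete laws, Kraft's formula holds with Borel tests if each law has at most two atoms, and it can fail with three.

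## 1. Introduction

Let $\mathcal H_0$ and $\mathcal H_1$ be two families of probability measures on a measurable space $(\Omega,\mathcal F)$. If they are dominated, a theorem of Kraft and Le Cam [11] identifies the smallest sum of the two worst-case errors of a test as
$$1-\mathrm d_{TV}(\operatorname{co}\mathcal H_0,\operatorname{co}\mathcal H_1). \tag{1}$$
Klein and Köstenberger [10] carried this formula over to non-dominated models whose sample space splits into disjoint supports. They enlarge $\mathcal F$ to its *Hahn-extension*, on which the $L^1$–$L^\infty$ duality holds, and obtain the test from weak* compactness. This test is measurable on each support, but nothing controls how it varies from one support to the next. For Borel hypotheses one might hope that the extension is only a device of the proof. This leads to the following question.

**Question 1.** *Suppose that the model and the hypotheses are Borel, and that there is a good test on the Hahn-extension. Is there a strictly unbiased Borel test, if necessary after repeating the experiment? How many repetitions are needed?*

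We give an exact answer for uncountable Borel families of atomless laws with an almost surely estimable parameter. These include Gaussian sequences and the Black–Scholes model with uncertain volatility. Suppose that the hypotheses are analytic and covered by the theorem of [10], that each of their members charges at most $k$ supports, and that (1) is at most $r<1$. Then the number of observations needed in the worst case is exactly
$$\lfloor kr\rfloor+1. \tag{2}$$
So the theorem of [10] holds with Borel tests when $k=1$, and this fails for $k=2$. For large $k$, a single observation can give risk at most $0.01$ on the Hahn-extension, while no universally measurable test of $\lfloor k/100\rfloor$ observations has smaller risk than a coin toss.

The lower bound comes from a compact hypergraph with labelled edges of size $k$. Any $n$ vertices of a random edge carry no information about its label. Nevertheless, Hall's marriage theorem assigns to every edge $k-n$ vertices of its own. The upper bound uses the first observations to choose a test on finitely many supports, and evaluates this test on the next observation.

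### 1.1. Related Work and Contribution

Larsson, Ramdas and Ruf [12] characterize the minimax risk on the original σ-algebra for arbitrary hypotheses. They replace the convex hulls in (1) by their weak* closures among finitely additive measures. They also recall that (1) fails for Dirac measures against Lebesgue measure. That example lies outside the setting of [10]. In our examples the theorems of [10] and [12] both apply and give different values. Corollary 7 is a sharp comparison of these values.

It is well known that a system of local constraints may have only non-measurable solutions. Recent instances are the paradoxical colouring rules of Simon and Tomkowicz [16] and the constraint satisfaction problems of Tardif [18]. Stone's Flatland example [17] is a statistical paradox built on the free group.

For one observation, the closest quantitative results come from distributed algorithms for linear programs. Our bound $kr$ parallels the safe algorithm of Papadimitriou and Yannakakis [13]. The bound $kr/2$ in Section 4 and its sharpness parallel results of Floréen et al. [2, 3]. From [3] we borrow the reduction to pairs of variables and the averaging of an upper and a lower solution. Our hypergraph combines polynomial secret sharing [14] with a counting inequality of the kind used by Hrushovski [7].

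The main contribution is the threshold (2), with a matching construction and test for every sample size. We know of no earlier bounds on the number of observations needed to pass from the Hahn-extension to Borel tests.

### 1.2. Organisation

Section 2 fixes the setting. Section 3 states and proves the threshold. Section 4 treats hypotheses made of plain mixtures, for which the constants change. Section 5 applies the results to the models of [10].

## 2. Preliminaries and Notation

Throughout, $(\Omega,\mathcal F)$ is a standard Borel space, and the set of probability measures on it carries its usual standard Borel structure. We write $[k]=\{1,\dots,k\}$. The convex and σ-convex hulls are denoted by $\operatorname{co}$ and $\operatorname{co}_\sigma$, and $\mathrm d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

**Definition 1.** An *estimable model* consists of an uncountable standard Borel space $\Theta$, a Borel family $\mathcal Q=\{Q_\theta\}_{\theta\in\Theta}$ of probability measures on $\Omega$, and a Borel map $T:\Omega\to\Theta$ with $Q_\theta(T=\theta)=1$ for all $\theta$. Its *supports* are the sets $S_\theta=\{T=\theta\}$. The model is *diffuse* if every $Q_\theta$ is atomless.

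We fix an estimable model and set $\mathcal P=\operatorname{co}_\sigma(\mathcal Q)$. In the language of [10], $\mathcal P$ is pre-Hahn-localizable with strictly disjoint supports.

A *pair of hypotheses* consists of non-empty sets $\mathcal H_0,\mathcal H_1$ of probability measures, each absolutely continuous with respect to some member of $\mathcal P$. The pair is Borel, or analytic, if both sets are. It has *order $k$* if each of its measures charges at most $k$ supports.

A *Hahn test* is a function $\phi:\Omega\to[0,1]$ whose restriction to each $S_\theta$ is Borel. This is the same as measurability for the Hahn-extension. Its expectation is $\mathbb E_\mu\phi=\sum_\theta\int_{S_\theta}\phi\,d\mu$. Its two *errors* are $\sup_{\mu\in\mathcal H_0}\mathbb E_\mu\phi$ and $\sup_{\nu\in\mathcal H_1}\mathbb E_\nu(1-\phi)$, and its *risk* is their sum. We write $R_{\mathrm H}$ for the infimum of the risk over all Hahn tests. In our setting, the testing theorem of [10] reads as follows.

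**Theorem 2** ([10, Theorem 52]). *Every pair of hypotheses satisfies*
$$R_{\mathrm H}=1-\mathrm d_{TV}(\operatorname{co}\mathcal H_0,\operatorname{co}\mathcal H_1).$$

A *test based on $n$ observations* is a universally measurable function $\psi:\Omega^n\to[0,1]$. Its errors and risk are computed under $\mu^{\otimes n}$ and $\nu^{\otimes n}$. It is *strictly unbiased* if its risk is less than $1$. We write $R_n$ for the infimum of the risk over all Borel tests based on $n$ observations. Clearly $R_n$ is non-increasing in $n$, and $R_1\ge R_{\mathrm H}$.

Besides standard facts on Borel and analytic sets, we use the first reflection theorem. The following form is obtained from [9, Theorem 35.10] by taking complements.

**Theorem 3.** *Let $\Phi$ be a property of subsets of a standard Borel space $Z$. Assume that $\{w: A_w\text{ fails }\Phi\}$ is analytic whenever $W$ is standard Borel and $A\subseteq W\times Z$ is analytic. Then every analytic set with property $\Phi$ is contained in a Borel set with property $\Phi$.*

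## 3. The threshold and its main consequences

We first state the results. The two main proofs follow in Sections 3.1 and 3.2.

**Theorem 4.** *Let the model be diffuse, let $k,n\ge1$, and let $0\le r<1$. The following are equivalent:*

1. *Every analytic pair of order $k$ with $R_{\mathrm H}\le r$ has a strictly unbiased Borel test based on $n$ observations.*
2. *Every Borel pair of order $k$ with $R_{\mathrm H}\le r$ has a strictly unbiased universally measurable test based on $n$ observations.*
3. *$n>kr$.*

The theorem follows from a lower and an upper bound, both of which are quantitative.

**Theorem 5.** *Let the model be diffuse, let $1\le n<k$, and let $0<t\le1$. There is a Borel pair of order $k$ with $R_{\mathrm H}\le tn/k$ for which every universally measurable test based on $n$ observations has risk at least $t^n$.*

**Theorem 6.** *In any estimable model, an analytic pair of order $k$ with $R_{\mathrm H}\le r<1$ satisfies*

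1. *$R_1\le kr$;*
2. *$R_n<1$ whenever $n>kr$;*
3. *$R_n\le r+\sqrt{2r(k-1)/n}$ for every $n$.*

*Proof (Theorem 4).* The implication $1\Rightarrow2$ is trivial, and $3\Rightarrow1$ is part 2 of Theorem 6. If $n\le kr$, then $n<k$, and Theorem 5 with $t=1$ shows that 2 fails. ∎

Part 3 of Theorem 6 shows that $kr$ is also the right scale for tests with a substantial advantage. For example, $R_n\le1/2$ as soon as $r\le1/4$ and $n\ge32kr$. For a single observation, we obtain the exact worst-case risk.

**Corollary 7.** *Every analytic pair of order $1$ satisfies $R_1=R_{\mathrm H}$. If the model is diffuse, $k\ge2$ and $0<r<1$, then the largest value of $R_1$ among analytic pairs of order $k$ with $R_{\mathrm H}\le r$ is $\min(1,kr)$.*

*Proof.* Combine $R_{\mathrm H}\le R_1\le1$, part 1 of Theorem 6, and Theorem 5 with $n=1$ and $t=\min(1,kr)$. ∎

### 3.1. Proof of Theorem 5

We begin with the hypergraph.

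**Lemma 8.** *Let $1\le n<k$, and let $I$ be a finite non-empty set. There are a Cantor space $X$, a Borel probability measure $\lambda$ on $X$, and compact sets $E_i\subseteq X^k$ carrying Borel probability measures $\pi_i$, $i\in I$, with the following properties. Call $(i,x)$ with $x\in E_i$ an edge with label $i$, and call $(1,x_1),\dots,(k,x_k)\in[k]\times X$ its vertices.*

1. *Under each $\pi_i$, any $n$ of the $k$ coordinates are independent with law $\lambda$.*
2. *Every edge can be made the owner of $k-n$ of its vertices in such a way that no vertex has two owners.*

*Proof.* Fix a prime $p>k$. We define finite sets $F_m$ and finite vector spaces $V_m$ over $\mathbb F_p$ recursively, starting from $F_0=I$. Given $F_m$, let $V_{m+1}$ have a basis
$$\{b(f,l): f\in F_m,\ 0\le l<k-n\}.$$
Let $F_{m+1}$ consist of the pairs $(f,v)\in F_m\times V_{m+1}^k$ that satisfy
$$\sum_{j=1}^k j^{\,l}\,v_j=b(f,l),\qquad 0\le l<k-n. \tag{3}$$
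Suppose that $f$ and any $n$ of the $v_j$ are prescribed. Then (3) is an invertible Vandermonde system for the other $k-n$ unknowns, so it has exactly one solution.

Let $X=\prod_{m\ge1}V_m$, and let $\lambda$ be the product of the uniform distributions. We regard $x\in X^k$ as a sequence $(v^1,v^2,\dots)$ with $v^m\in V_m^k$. Let $E_i$ be the compact set of those $x$ for which every truncation $(i,v^1,\dots,v^m)$ belongs to $F_m$. Define $\pi_i$ by choosing $v^1,v^2,\dots$ successively, each uniformly among the solutions of (3).

For $J\subseteq[k]$ of size $n$, unique solvability shows that $(v_j^{m})_{j\in J}$ is uniform on $V_m^J$ and independent of the earlier choices. This proves 1.

Now take $N$ distinct edges, and choose $m$ so large that their truncations $f_1,\dots,f_N\in F_m$ are distinct. The $N(k-n)$ vectors $b(f_s,l)$ are linearly independent. By (3), they lie in the span of the $V_{m+1}$-coordinates of the vertices of these edges. Hence the $N$ edges have at least $N(k-n)$ vertices in total.

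This is Hall's condition for the family in which the vertex set of each edge is listed $k-n$ times. Hall's theorem holds for arbitrary families of finite sets [4]. It provides distinct representatives, which proves 2. ∎

Giving each support the label of its owner would lead to a risk of at most $2n/k$. To gain the remaining factor $2$, we let each edge use only a small part of each support. These parts must also hide the label when several observations fall into the same support.

*Proof (Theorem 5).* Choose pairwise disjoint uncountable Borel sets $\Theta_q\subseteq\Theta$, indexed by the primes $q>n$. We first fix $q$.

*Step 1: the hypotheses.* Identify $\Omega$ with a Borel subset of $\mathbb R$. Since the model is diffuse, the Borel function $\omega\mapsto Q_{T(\omega)}((-\infty,\omega])$ is uniformly distributed under every $Q_\theta$. Hence $\Omega$ has a Borel partition into cells
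$$C^0,\quad C^1,\quad C_{z,y}\quad(z,y\in\mathbb F_q),$$
each of which has positive measure under every $Q_\theta$.

Let $\mathcal U$ be the set of polynomials over $\mathbb F_q$ of degree less than $n$, and put $a=t/(q+n)$. For $h\in\{0,1\}$ and $u\in\mathcal U$, define the probability measure
$$Q_\theta^{h,u}=a\sum_{z\in\mathbb F_q}Q_\theta\bigl(\,\cdot\mid C_{z,\,hz^n+u(z)}\bigr)+(1-qa)\,Q_\theta(\,\cdot\mid C^h).$$

Apply Lemma 8 with $I=\{0,1\}\times\mathcal U^k$, and fix a Borel injection $\iota:[k]\times X\to\Theta_q$. To the edge $e=(h,u_1,\dots,u_k,x)$ we attach
$$\mu_e=\frac1k\sum_{j=1}^kQ^{h,u_j}_{\iota(j,x_j)}.$$
Let $\mathcal H_h^q$ consist of the $\mu_e$ for which the label of $e$ starts with $h$. These two sets form a pair of order $k$. They are Borel, because $x\mapsto\mu_e$ is a Borel injection for each of the finitely many labels.

*Step 2: a Hahn test.* On $S_\theta$, $\theta\in\Theta_q$, we define $\phi$ as follows. Put $\phi=0$ on $C^0$ and $\phi=1$ on $C^1$. If $\theta=\iota(j,x_j)$ and this vertex is owned by $(h,u_1,\dots,u_k,x)$, put $\phi=h$ on the $q$ cells $C_{z,\,hz^n+u_j(z)}$. On the rest of $S_\theta$, put $\phi=1/2$.

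The error of a component $Q_\theta^{h',u'}$ is $\int_{S_\theta}|\phi-h'|\,dQ_\theta^{h',u'}$. It vanishes for the component of the owner.

For any other component, the integrand vanishes on $C^{h'}$. On the remaining $q$ cells that the component charges, the integrand is at most $1/2$, except on cells shared with an owner for which $h\ne h'$. Such cells correspond to roots of $(h-h')z^n+u_j(z)-u'(z)$, so there are at most $n$ of them. The error is therefore at most
$$a\Bigl(n+\frac{q-n}2\Bigr)=\frac t2.$$
Every edge owns all but $n$ of its vertices. Hence both errors of $\phi$ on $(\mathcal H_0^q,\mathcal H_1^q)$ are at most $tn/(2k)$.

*Step 3: measurable tests.* Let $\Pi_h$ be the following distribution on edges. Choose $u_1,\dots,u_k$ independently and uniformly from $\mathcal U$, and then choose $x$ according to $\pi_{(h,u_1,\dots,u_k)}$. Deleting the cell $C^h$ from $\mu_e$ leaves the measure
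$$\mu_e'=\frac ak\sum_{j\in[k]}\sum_{z\in\mathbb F_q}Q_{\iota(j,x_j)}\bigl(\,\cdot\mid C_{z,\,hz^n+u_j(z)}\bigr)\le\mu_e,$$
which has mass $qa$. We claim that
$$M=\int(\mu'_e)^{\otimes n}\,d\Pi_h(e)$$
does not depend on $h$.

Expand the product into a sum over $(j_1,z_1),\dots,(j_n,z_n)$. Each summand is a fixed function of
$$\bigl(x_{j_l},\ hz_l^n+u_{j_l}(z_l)\bigr)_{l\le n}. \tag{4}$$
At most $n$ distinct coordinates of $x$ occur in (4). By Lemma 8, they are independent with law $\lambda$ conditionally on the polynomials. Each polynomial is evaluated at no more than $n$ points. By Lagrange interpolation, the values belonging to distinct pairs $(j_l,z_l)$ are independent and uniform on $\mathbb F_q$. So the law of (4) does not depend on $h$, and the claim follows.

A worst-case error is at least the average error under $\Pi_h$. Therefore every universally measurable test $\psi$ has risk at least
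$$\int\psi\,dM+\int(1-\psi)\,dM=\Bigl(\frac{tq}{q+n}\Bigr)^n$$
on $(\mathcal H_0^q,\mathcal H_1^q)$.

Finally, set $\mathcal H_h=\bigcup_q\mathcal H_h^q$. The sets $\Theta_q$ are disjoint, so the functions of Step 2 combine into one Hahn test, which we set to $0$ on the remaining supports. Its risk is at most $tn/k$. Letting $q\to\infty$ in Step 3 gives the lower bound $t^n$. ∎

### 3.2. Proof of Theorem 6

A Hahn test need not have a Borel substitute. We show that it does have one on finitely many supports at a time.

Let $Z$ be standard Borel and $K$ compact metrizable. Call $U\subseteq Z\times K$ *analytically open* if it is a countable union of sets $A_i\times V_i$ with $A_i$ analytic and $V_i$ open.

**Lemma 9.**

1. *Let $\mathcal H$ be an analytic set of probability measures. Let $g(\mu,z,y)$ be Borel in $(\mu,z)$ and continuous in $y\in K$. Then $\{(z,y): g(\mu,z,y)>0\text{ for some }\mu\in\mathcal H\}$ is analytically open.*
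2. *If $U$ is analytically open and $U_z\ne K$ for all $z$, then there is a Borel map $s:Z\to K$ with $(z,s(z))\notin U$ for all $z$.*

*Proof.* For 1, let $(V_i)$ be a countable base of non-empty open sets. Let $A_i$ consist of the $z$ for which $\inf_{y\in V_i}g(\mu,z,y)>0$ for some $\mu\in\mathcal H$. The infimum can be taken over a countable dense set, so $A_i$ is analytic. By continuity, the set in question is $\bigcup_iA_i\times V_i$.

For 2, write $U=\bigcup_iA_i\times V_i$. The set $A=\{(z,i):z\in A_i\}$ has the following property: it contains no set $\{z\}\times J$ with $J$ finite and $\bigcup_{i\in J}V_i=K$. Theorem 3 applies to this property. So we may enlarge the $A_i$ to Borel sets while preserving it.

By compactness, $F(z)=K\setminus\bigcup\{V_i:z\in A_i\}$ is then non-empty. For closed $C\subseteq K$, the set $\{z:F(z)\cap C=\varnothing\}$ is the union of the sets $\bigcap_{i\in J}A_i$ over the finite $J$ with $C\subseteq\bigcup_{i\in J}V_i$. It is therefore Borel. The Kuratowski–Ryll-Nardzewski theorem [9, Theorem 12.13] gives a Borel selection $s(z)\in F(z)$. ∎

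Let $\Theta^{(j)}$ be the space of $j$-tuples of distinct parameters, with $\Theta^{(0)}=\{\varnothing\}$. For $B\in\Theta^{(j)}$, let $S_B$ be the union of the corresponding supports.

**Lemma 10.** *Suppose that an analytic pair has a Hahn test with errors at most $\alpha$ and $\beta$. For every $j\ge0$ there is a Borel function $(B,\omega)\mapsto\phi_B(\omega)\in[0,1]$ on $\Theta^{(j)}\times\Omega$ such that*
$$\int_{S_B\cup S_\theta}\phi_B\,d\mu\le\alpha,\qquad\int_{S_B\cup S_\theta}(1-\phi_B)\,d\nu\le\beta \tag{5}$$
*for all $B\in\Theta^{(j)}$, $\theta\notin B$, $\mu\in\mathcal H_0$ and $\nu\in\mathcal H_1$.*

*Proof.* We first code the tests on every support by points of
$$Y=\{f\in L^\infty[0,1]:0\le f\le1\}.$$
This space is compact and metrizable in the weak* topology.

Choose a Borel map $\xi:\Theta\times[0,1]\to\Omega$ such that $\xi(\theta,\cdot)$ sends Lebesgue measure to $Q_\theta$ [8, Lemma 3.22]. The density of the absolutely continuous part of one finite kernel with respect to another can be chosen jointly Borel. This follows from [1, V.58], applied to the sum of the two kernels. Let $g(\mu,\theta,\cdot)$ be such a density for $\mu$ with respect to $Q_\theta$. For $\mu\in\mathcal H_0\cup\mathcal H_1$, it is the density of $\mu|_{S_\theta}$. Put
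$$\Lambda(\mu,\theta,f)=\int_0^1f(x)\,g(\mu,\theta,\xi(\theta,x))\,dx.$$
This function is Borel in $(\mu,\theta)$ and continuous in $f\in Y$.

A Hahn test $\phi$ has on $S_\theta$ the code $f=(\phi\mathbf 1_{S_\theta})\circ\xi(\theta,\cdot)$. For $\mu\in\mathcal H_0\cup\mathcal H_1$, the code satisfies
$$\Lambda(\mu,\theta,f)=\int_{S_\theta}\phi\,d\mu,\qquad\Lambda(\mu,\theta,1-f)=\int_{S_\theta}(1-\phi)\,d\mu. \tag{6}$$
Conversely, for $f\in Y$ the image of $f(x)\,dx$ under $\xi(\theta,\cdot)$ is a kernel in $(\theta,f)$, and it is bounded above by $Q_\theta$. It has a jointly Borel density $\tau(\theta,f,\cdot)$ with values in $[0,1]$, and (6) holds with $\phi=\tau(\theta,f,\cdot)$.

Let $U\subseteq\Theta^{(j+1)}\times Y^{j+1}$ consist of the tuples for which
$$\sum_{l=1}^{j+1}\Lambda(\mu,\theta_l,f_l)>\alpha\ \text{ for some }\mu\in\mathcal H_0,\quad\text{or}\quad\sum_{l=1}^{j+1}\Lambda(\nu,\theta_l,1-f_l)>\beta\ \text{ for some }\nu\in\mathcal H_1.$$
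By Lemma 9, we can write $U=\bigcup_iA_i\times V_i\times W_i$, with $A_i$ analytic and with $V_i\subseteq Y^j$ and $W_i\subseteq Y$ open.

Let $U'$ consist of the $(B,f)\in\Theta^{(j)}\times Y^j$ for which some $\theta\notin B$ satisfies $(B,\theta,f,f')\in U$ for every $f'\in Y$. By compactness,
$$U'=\bigcup_J\ \operatorname{pr}\Bigl(\bigcap_{i\in J}A_i\Bigr)\times\bigcap_{i\in J}V_i.$$
Here $J$ ranges over the finite sets with $\bigcup_{i\in J}W_i=Y$, and $\operatorname{pr}$ deletes the last parameter. So $U'$ is analytically open. The codes of the given Hahn test show that $U'_B\ne Y^j$ for every $B$. Lemma 9 gives a Borel map $s=(s_1,\dots,s_j)$ with $(B,s(B))\notin U'$.

The set
$$\bigcup_i\{(B,\theta)\in A_i:s(B)\in V_i\}\times W_i$$
is again analytically open. By the choice of $s$, none of its sections equals $Y$. A second application of Lemma 9 gives a Borel map $s'$ with $(B,\theta,s(B),s'(B,\theta))\notin U$.

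For $B=(\theta_1,\dots,\theta_j)$, put $\phi_B=\tau(\theta_l,s_l(B),\cdot)$ on $S_{\theta_l}$, and $\phi_B=\tau(\theta,s'(B,\theta),\cdot)$ on $S_\theta$ for $\theta\notin B$. This is jointly Borel because $T$ is Borel, and (5) follows from (6). ∎

*Proof (Theorem 6).* Fix $\rho\in(r,1)$. There are $\alpha,\beta>0$ with $\alpha+\beta=\rho$ that bound the errors of some Hahn test. Let $\phi_B$ be as in Lemma 10. We denote the observations by $\omega_1,\dots,\omega_n$ and put $\theta_i=T(\omega_i)$.

*Part 1.* Sum (5) for $B=\varnothing$ over the supports that a measure charges. This shows that $\phi_\varnothing$ has errors at most $k\alpha$ and $k\beta$. Now let $\rho\downarrow r$.

*Part 2.* Since $k>kr$ and $R_n$ is non-increasing, we may assume $n\le k$. Take $\rho<n/k$, and set
$$c=\alpha/\rho,\qquad\delta=1-\rho,\qquad m=k-n+1,\qquad\gamma=n-k\rho>0.$$
Let $D_j$ be the event that $\theta_1,\dots,\theta_j$ are distinct, so that $D_0=D_1=\Omega^n$. On $D_j$, put $B_j=(\theta_1,\dots,\theta_j)$. Define
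$$G_j=\mathbf 1_{D_j\setminus D_{j+1}}\bigl(\phi_{B_j}(\omega_{j+1})-c\bigr)\quad(0\le j<n),\qquad N=\mathbf 1_{D_n}\bigl(\phi_{B_{n-1}}(\omega_n)-c\bigr).$$
Thus $G_j$ is used when the first repeated support occurs at time $j+1$, and $N$ is used when no support is repeated.

Fix $\mu\in\mathcal H_0$ and write $p_j=\mu^{\otimes n}(D_j)$. By (5), $\int_{S_B}\phi_B\,d\mu\le\alpha$. Conditioning on the first $j$ observations gives
$$\mathbb E_\mu G_j\le\alpha p_j-c(p_j-p_{j+1})=c(p_{j+1}-\delta p_j).$$
For $G=\sum_{j=1}^{n-1}\delta^{\,n-1-j}G_j$, these bounds telescope to
$$\mathbb E_\mu G\le c\,(p_n-\delta^{\,n-1}). \tag{7}$$

Almost surely on $D_{n-1}$, the measure $\mu$ charges all supports listed in $B=B_{n-1}$, and hence at most $m$ others. Sum (5) over $m$ parameters outside $B$ that include those others. This gives
$$m\int_{S_B}\phi_B\,d\mu+\int_{\Omega\setminus S_B}\phi_B\,d\mu\le m\alpha.$$
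Consequently,
$$\begin{aligned}\mathbb E_\mu(mG_{n-1}+N)&\le m\alpha p_{n-1}-cm(p_{n-1}-p_n)-cp_n\\&=c\bigl((m-1)p_n-m\delta p_{n-1}\bigr).\end{aligned} \tag{8}$$

Let $w_1,\dots,w_k$ be the masses that $\mu$ gives to the supports it charges, padded with zeros. Let $e_j$ be the mean of the $\binom kj$ products of $j$ of these numbers. Then $p_j=k(k-1)\cdots(k-j+1)\,e_j$. Newton's inequalities $e_{j-1}e_{j+1}\le e_j^2$ [5, Theorem 51] imply $e_n\le e_1e_{n-1}=e_{n-1}/k$. In other words, $kp_n\le mp_{n-1}$. Inserting this into (8) yields
$$\mathbb E_\mu(mG_{n-1}+N)\le c\,(k-n-k\delta)\,p_n=-c\gamma p_n. \tag{9}$$

The bound (9) is not uniform in $\mu$, because $p_n$ may be arbitrarily small. The bound (7) compensates for this. Indeed, the statistic $\Delta=mG_{n-1}+N+\gamma G$ satisfies
$$\mathbb E_\mu\Delta\le-c\gamma\delta^{\,n-1}\qquad\text{for all }\mu\in\mathcal H_0.$$
Replacing $\phi_B,\alpha,c$ by $1-\phi_B,\beta,1-c$ turns $\Delta$ into $-\Delta$. The same computation therefore gives
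$$\mathbb E_\nu\Delta\ge(1-c)\gamma\delta^{\,n-1}\qquad\text{for all }\nu\in\mathcal H_1.$$
The events $D_j\setminus D_{j+1}$ and $D_n$ are disjoint, so $|\Delta|\le m+\gamma\le k+1$. Hence $\psi=\frac12+\frac{\Delta}{2(k+1)}$ is a Borel test with risk at most
$$1-\frac{\gamma\,\delta^{\,n-1}}{2(k+1)}<1.$$

*Part 3.* Let $B$ list the distinct values among $\theta_1,\dots,\theta_n$ in order of appearance, and let $\psi=\frac1n\sum_i\phi_B(\omega_i)$.

Fix $\mu\in\mathcal H_0$. The following sums run over the $\theta$ with $w_\theta=\mu(S_\theta)>0$. Let $\hat w_\theta$ be the empirical frequency of $\theta$. Put $f_\theta=w_\theta^{-1}\int_{S_\theta}\phi_B\,d\mu$ for $\theta\in B$, and $f_\theta=0$ otherwise. By (5),
$$\sum_\theta w_\theta f_\theta^2\le\sum_\theta w_\theta f_\theta\le\alpha.$$
Given $\theta_1,\dots,\theta_n$, the observation $\omega_i$ has law $\mu(\,\cdot\mid S_{\theta_i})$. So the Cauchy–Schwarz inequality gives
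$$\mathbb E_\mu(\psi\mid\theta_1,\dots,\theta_n)=\sum_\theta\hat w_\theta f_\theta\le\alpha+\Bigl(\alpha\sum_\theta\frac{(\hat w_\theta-w_\theta)^2}{w_\theta}\Bigr)^{1/2}.$$
The last sum has expectation $\sum_\theta(1-w_\theta)/n\le(k-1)/n$. Thus the first error of $\psi$ is at most $\alpha+\sqrt{\alpha(k-1)/n}$. The second error obeys the same bound with $\beta$. Add the two bounds, use $\sqrt\alpha+\sqrt\beta\le\sqrt{2\rho}$, and let $\rho\downarrow r$. ∎

## 4. Hypotheses consisting of mixtures

The measures in Theorem 5 have non-constant densities on their supports. We now consider hypotheses contained in $\mathcal P$ itself, and we drop the assumption that the model is diffuse. This covers all hypotheses consisting of discrete laws. The obstruction persists, and for small $r$ the threshold is about half as large.

**Theorem 11.** *The following statements hold in every estimable model.*

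1. *For $1\le n<k$ there is a Borel pair, consisting of equally weighted mixtures of $k$ members of $\mathcal Q$, such that $R_{\mathrm H}\le2n/k$ and*
$$\int\mu^{\otimes n}\,d\Pi_0(\mu)=\int\nu^{\otimes n}\,d\Pi_1(\nu)$$
*for some priors $\Pi_h$ on $\mathcal H_h$. In particular, no universally measurable test based on $n$ observations is strictly unbiased. For the Dirac measures on $[0,1]$, both hypotheses can be chosen weakly compact.*
2. *Every analytic pair in $\mathcal P$ of order $k\ge2$ satisfies $R_1\le\frac k2R_{\mathrm H}$.*
3. *Every analytic pair in $\mathcal P$ of order $k$ with $R_{\mathrm H}\le r<\frac12$ satisfies $R_n<1$ whenever $n>kr/(2-4r)$.*

By part 1, the constant $k/2$ in part 2 is optimal, and the factor $1/(2-4r)$ in part 3 is asymptotically optimal as $r\to0$. We do not determine the exact threshold for this smaller class when $n\ge2$.

**Corollary 12.** *In every estimable model and for every $\varepsilon\in(0,1)$, there is a Borel pair in $\operatorname{co}(\mathcal Q)$ with $R_{\mathrm H}\le\varepsilon$ that has no strictly unbiased universally measurable test for any finite number of observations.*

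**Remark 13.** The corollary fails for $\varepsilon=0$. Suppose that an analytic pair, of any order, has $R_{\mathrm H}=0$. Apply Lemma 10 with $j=0$ and $\alpha=\beta=2^{-m}$ to obtain Borel functions $\phi^m$. On each support their errors are summable in $m$. So $\phi^m\to h$ almost surely under every member of $\mathcal H_h$, and $\limsup_m\phi^m$ is a Borel test of risk zero.

### 4.1. Proofs of the remaining results

*Proof (Theorem 11).* *Part 1.* Apply Lemma 8 with $I=\{0,1\}$, and fix a Borel injection $\iota:[k]\times X\to\Theta$. Let
$$\mathcal H_h=\Bigl\{\frac1k\sum_{j=1}^kQ_{\iota(j,x_j)}:x\in E_h\Bigr\},$$
and let $\Pi_h$ be the image of $\pi_h$. These sets are injective Borel images of the $E_h$, so they are Borel. In the Dirac model we can take $\iota$ continuous, and then they are weakly compact.

Each term in the expansion of an $n$-fold product involves at most $n$ coordinates of $x$. So the two mixtures agree, and every universally measurable test has risk at least $1$.

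Put $\phi=1$ on the supports whose vertex is owned by an edge with label $1$, and $\phi=0$ elsewhere. Both errors of this Hahn test are at most $n/k$.

For the other two parts, write $\mu_\theta=\mu(S_\theta)$, which is a Borel function of $(\mu,\theta)$. Let $\alpha,\beta>0$ bound the errors of a Hahn test $\phi$. Let $K$ be the compact set of all $f\in[0,1]^\Theta$ with
$$\sum_\theta\mu_\theta f(\theta)\le\alpha\quad(\mu\in\mathcal H_0),\qquad\sum_\theta\nu_\theta(1-f(\theta))\le\beta\quad(\nu\in\mathcal H_1).$$
Since the hypotheses lie in $\mathcal P$, this set contains $\theta\mapsto\mathbb E_{Q_\theta}\phi$.

*Part 2.* We construct Borel functions $l,u:\Theta\to[0,1]$ such that
$$\mu_\theta u(\theta)+\mu_{\theta'}l(\theta')\le\alpha,\qquad\nu_\theta(1-l(\theta))+\nu_{\theta'}(1-u(\theta'))\le\beta \tag{10}$$
for all $\theta\ne\theta'$, $\mu\in\mathcal H_0$ and $\nu\in\mathcal H_1$.

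Start with $l_0=0$ and $u_0=1$. Suppose that $l_m,u_m$ are Borel and that $l_m\le f\le u_m$ for some $f\in K$. Let $A$ be the following set of bounds, indexed by $\theta\in\Theta$, a rational $s$, and a direction:

- "$f(\theta)\le s$" belongs to $A$ if $s>u_m(\theta)$, or if $\mu_\theta s+\mu_{\theta'}l_m(\theta')>\alpha$ for some $\mu\in\mathcal H_0$ and $\theta'\ne\theta$.
- "$f(\theta)\ge s$" belongs to $A$ if $s<l_m(\theta)$, or if $\nu_\theta(1-s)+\nu_{\theta'}(1-u_m(\theta'))>\beta$ for some $\nu\in\mathcal H_1$ and $\theta'\ne\theta$.

The set $A$ is analytic. It has the property that some member of $K$ obeys all its bounds, namely the $f$ above.

By compactness, a set of bounds fails this property exactly when finitely many of its bounds and finitely many of the inequalities defining $K$ are inconsistent. Such a subsystem involves finitely many parameters. Its unsolvability in the unit cube is an open condition on its coefficients, which are Borel functions of the parameters, bounds and measures involved. Failure is thus an analytic condition in the sense of Theorem 3.

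We obtain a Borel set $A'\supseteq A$ with the same property. Let $u_{m+1}(\theta)$ be the infimum of its upper bounds at $\theta$, and $l_{m+1}(\theta)$ the supremum of its lower bounds. These functions are Borel, some member of $K$ lies between them, and
$$l_m\le l_{m+1}\le u_{m+1}\le u_m.$$
The definition of $A$ gives
$$\mu_\theta u_{m+1}(\theta)+\mu_{\theta'}l_m(\theta')\le\alpha,\qquad\nu_\theta(1-l_{m+1}(\theta))+\nu_{\theta'}(1-u_m(\theta'))\le\beta.$$
Hence the limits $l$ and $u$ satisfy (10).

Sum the first inequality of (10) over all ordered pairs from a $k$-element set of parameters that carries $\mu$. We get $\sum_\theta\mu_\theta(u+l)(\theta)\le k\alpha$. The second inequality is treated in the same way. So the Borel test $\frac12(u+l)\circ T$ has errors at most $k\alpha/2$ and $k\beta/2$. Now let $\alpha+\beta\downarrow R_{\mathrm H}$.

*Part 3.* We use a variant of Hoeffding's likelihood ratio test [6]. Choose $\rho=\alpha+\beta<\frac12$ with $n>k\rho/(2-4\rho)$. After exchanging the hypotheses if necessary, we may assume $\alpha\le\beta$.

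For $x\in\Theta^n$, let $N_\theta$ be the number of occurrences of $\theta$ in $x$. Put
$$\mu_x=\prod_i\mu_{x_i},\qquad\hat p(x)=\prod_\theta(N_\theta/n)^{N_\theta},$$
with $0^0=1$. Then $\hat p(x)$ is the maximum of $\prod_iw(x_i)$ over all subprobability vectors $w$. Taking $w(\theta)=\mu_\theta f(\theta)/\alpha$ with $f\in K$ shows that
$$\prod_if(x_i)\le L(x):=\min\Bigl(1,\ \inf_{\mu\in\mathcal H_0,\ \mu_x>0}\frac{\alpha^n\hat p(x)}{\mu_x}\Bigr).$$

The set $A=\{(x,s)\in\Theta^n\times[0,1]:s>L(x)\}$ is analytic. For every $\nu\in\mathcal H_1$, its measure under $(\nu\circ T^{-1})^{\otimes n}\otimes\mathrm{Leb}$ is at most $1-(1-\beta)^n$. Theorem 3 applies to this property, because $\{(\kappa,w):\kappa(C_w)>a\}$ is analytic for every analytic $C$, where $\kappa$ ranges over probability measures [9, Theorem 29.26]. Let $A'\supseteq A$ be Borel with the same property, and put $\psi(x)=1-\mathrm{Leb}(A'_x)\le L(x)$.

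We apply $\psi$ to $(T(\omega_1),\dots,T(\omega_n))$. This Borel test has power at least $(1-\beta)^n$ and level at most $\alpha^n\sum_{x\in[k]^n}\hat p(x)$. The last sum is Shtarkov's sum [15], which we bound directly.

Appending a letter that has already occurred $N$ times multiplies $\prod_\theta N_\theta^{N_\theta}$ by $(N+1)^{N+1}/N^N\le1+5N$. For a word of length $m$, these factors sum over the $k$ letters to at most $k+5m$. By the inequality of arithmetic and geometric means,
$$\sum_{x\in[k]^n}\hat p(x)\le n^{-n}\prod_{m=0}^{n-1}(k+5m)\le\Bigl(\frac kn+3\Bigr)^n.$$
Finally,
$$\alpha\Bigl(\frac kn+3\Bigr)+\beta\le\rho\Bigl(\frac k{2n}+2\Bigr)<1.$$
So the level is strictly smaller than the power. ∎

*Proof (Corollary 12).* For every $n\ge1$, carry out the construction of part 1 with some $k_n>2n/\varepsilon$, using pairwise disjoint Borel sets of parameters. Take the unions of the resulting hypotheses. The Hahn tests combine into one whose errors are at most $\varepsilon/2$ each. The $n$-th piece rules out every test based on $n$ observations. ∎

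## 5. Examples

**Example 14** (Gaussian sequences). Let $Q_\theta=N(\theta,1)^{\otimes\mathbb N}$, $\theta\in\mathbb R$. Let $T$ be the limit of the sample means where it exists in $\mathbb R$, and $0$ elsewhere. This is a diffuse estimable model in which one observation is an entire sequence. Theorem 5 gives a Borel pair of order $2$ whose convex hulls are at distance at least $1/2$, while $R_1=1$.

**Example 15** (Black–Scholes). Let $Q_\sigma$ be the law of $\sigma W$ on $C[0,1]$, where $W$ is a Brownian motion and $\sigma$ ranges over a non-degenerate interval in $(0,\infty)$. The quadratic variation along dyadic partitions provides $T$. Adding a constant drift gives a law equivalent to $Q_\sigma$. Hence any two non-empty analytic sets of such laws form a pair of order $1$, and (1) is their minimax risk over Borel tests. For laws dominated by a mixture over $k$ volatilities, the worst-case number of paths needed is given by (2).

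**Example 16** (Binomial and trinomial laws). Let $Q_\theta=\delta_\theta$ on $(0,\infty)$. By part 2 of Theorem 11, formula (1) holds with Borel tests for analytic sets of laws with at most two atoms. This includes analytic sets of one-step binomial laws from the robust binomial model of [10]. By part 1, there are Borel sets of three-point laws with $R_{\mathrm H}\le2/3$ and $R_1=1$.

The table collects the worst cases over analytic pairs with $R_{\mathrm H}\le r$, where $0<r<1$.

| Hypotheses | Borel risk $R_1$ | Observations needed for a strictly unbiased Borel test |
|---|---|---|
| order $1$ | equal to $R_{\mathrm H}$ | $1$ |
| order $k\ge2$, diffuse model | $\min(1,kr)$ | exactly $\lfloor kr\rfloor+1$ |
| order $k\ge2$, contained in $\mathcal P$ | at most $kr/2$, with optimal constant | more than $kr/2$; at most $\lfloor kr/(2-4r)\rfloor+1$ if $r<\frac12$ |
| no bound on the order | $1$ | no finite number |
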